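# A $k$-support Norm Adapted to the Design: Stable Convex Recovery for Every Restricted Isometry Constant Below One, at an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$ norm recovers all $k$-sparse vectors stably when the restricted isometry constant satisfies $\delta_{2k}<1/\sqrt2$, and this threshold is sharp. Exhaustive search only needs $\delta_{2k}<1$. We show that convex regularization reaches the second threshold if the regularizer may depend on the design. For every design with $\delta_{2k}<1$, we construct a variant of the $k$-support norm that has the usual stability guarantees of the $\ell_1$ norm. Its constants depend on neither $k$ nor the dimensions: they are at most $\exp(O(\chi^2\log^2(2\chi)))$, where $\chi^2=(1+\delta_{2k})/(1-\delta_{2k})$.

An exponential dependence on $\chi$ is unavoidable. For arbitrarily large $\chi$ we give a design, of very large dimension, on which least squares regularized by any fixed finite convex function amplifies some small noise by $\exp(\Omega(\chi))$, measured in parameter plus prediction error. This holds even with oracle tuning, while exhaustive search amplifies the noise by at most 4. We do not claim that our norm can be evaluated in polynomial time.

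## Introduction

In sparse recovery, one estimates a vector $w^*\in\mathbb R^d$ with at most $k$ nonzero entries from
$$y^\delta=Xw^*+\epsilon,\qquad X\in\mathbb R^{n\times d},\qquad \|\epsilon\|\le\delta .$$
The standard measure of the quality of $X$ is its restricted isometry constant $\delta_{2k}$. It is the smallest number such that $(1-\delta_{2k})\|u\|^2\le\|Xu\|^2\le(1+\delta_{2k})\|u\|^2$ for all $2k$-sparse $u$.

If $\delta_{2k}<1$, least squares over all supports of size $k$ has error at most $2\delta/\sqrt{1-\delta_{2k}}$. The $\ell_1$ norm gives an error of order $\delta$ when $\delta_{2k}<1/\sqrt2$ (Cai and Zhang 2014). Above that value it can fail even without noise (Davies and Gribonval 2009). Designs with correlated columns can easily fall between the two thresholds.

To handle such designs, de Vazelhes et al. (2024) replace the $\ell_1$ norm by the $k$-support norm. Their algorithm, IRKSN, recovers some vectors that the $\ell_1$ norm misses, under a condition that involves the magnitudes of the entries of $w^*$. Their work raises a basic question: how far can a change of convex regularizer widen the conditions for stable recovery?

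We show that it can go all the way to $\delta_{2k}<1$. We keep the atoms of the $k$-support norm, but measure each atom by a suitable norm of its image under $X$. We also show that convexity has a cost that no choice of regularizer removes.

**Contributions.**

1. For every design with $\delta_{2k}<1$, we construct one norm that recovers all $k$-sparse vectors stably, in constrained, penalized and early-stopped form. The constants depend only on $\delta_{2k}$ (Theorem 3).
2. We prove that, in the worst case, the stability constant of every finite convex regularizer is exponential in the sparse condition number $\chi$, for constrained and penalized least squares (Theorem 5). The logarithm of the best constant therefore lies between the orders $\chi$ and $\chi^2\log^2\chi$.

| Method | Condition | Error | Convex | Known to be efficient |
|---|---|---|---|---|
| Exhaustive search | $\delta_{2k}<1$ | $O(\delta)$ | no | no |
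| $\ell_1$ norm | $\delta_{2k}<1/\sqrt2$ | $O(\delta)$ | yes | yes |
| IRKSN | depends on $X$ and $w^*$ | $O(\delta^{1/2})$ | yes | yes |
| **Theorem 3** | $\delta_{2k}<1$ | $O(\delta)$ | yes | no |

*Table 1: Sufficient conditions for recovery. The IRKSN rate is the one stated in the early stopping theorem of de Vazelhes et al. In the other rows, the constants depend only on $\delta_{2k}$.*

## Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_i$ for the columns of $X$, and $e_i$ for the canonical basis. For $S\subseteq[d]$, $\bar S$ is its complement, and $w_S$, $X_S$ are restrictions to $S$. For real $j\ge0$, $\Sigma_j$ is the set of vectors with at most $j$ nonzero entries. We set $\sigma_k(w)=\min_{v\in\Sigma_k}\|w-v\|_1$. For real $m$, we say that $X$ satisfies $\mathrm{RIP}(m,\chi)$ if
$$\|u\|\le\|Xu\|\le\chi\|u\|\qquad\text{for all }u\in\Sigma_m .$$

**Related works.** Stable $\ell_1$ recovery under restricted isometry goes back to Candès, Romberg and Tao (2006). Traonmilin, Gribonval and Vaiter (2024) ask whether another convex regularizer does better. They find that the $\ell_1$ norm is optimal for their criteria based on restricted isometry. Their regularizer is chosen before the design, and this is the restriction we remove.

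Nonconvex decoders need less. Cohen, Dahmen and DeVore (2009) obtain instance optimal decoders from a null space property of order $2k$. Foucart and Lai (2009) prove exact recovery by $\ell_p$ minimization, for small $p$, when $\delta_{2k+2}<1$. For iterative regularization with the $\ell_1$ norm, see Molinari et al. (2021).

Regularizers that depend on the design include the trace Lasso (Grave, Obozinski and Bach 2011) and the preconditioned Lasso (Kelner et al. 2021). Lower bounds for correlated designs are known for the Lasso (Bellec 2018), for separable penalties (Zhang, Wainwright and Jordan 2017), and for all preconditioners (Kelner et al. 2021). Lin, Mirrokni and Woodruff (2026) prove a conditional barrier for polynomial-time algorithms in terms of the restricted condition number. Our lower bound is unconditional and uses only convexity.

**$k$-support Norm Regularization.** Let $\mathcal G_k$ be the family of subsets of $[d]$ of size at most $k$.

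**Definition 1.** Given a norm $N$ on $\mathbb R^n$, the *adapted $k$-support norm* is
$$R_N(w)=\inf\Big\{\sum_{I\in\mathcal G_k}N(Xv_I):\ \operatorname{supp}(v_I)\subseteq I,\ \sum_{I\in\mathcal G_k}v_I=w\Big\}.$$

For $X=I_d$ and $N=\|\cdot\|$, this is the norm of Argyriou, Foygel and Srebro (2012).

The choice of $N$ matters. Suppose $N=\|\cdot\|$, $k\ge2$, and $0\neq v\in\ker X$. Writing $e_1+tv=\frac1d\sum_i(e_1+dtv_ie_i)$ gives $R_N(e_1+tv)\le R_N(e_1)+O(t^2)$. So this norm grows only quadratically along the kernel. We will construct $N$ so that the growth is linear, uniformly over $\Sigma_k$.

## The Algorithm

We use $R=R_N$ in three standard ways. The first two are the constrained and penalized problems
$$(C):\ \min_w R(w)\ \text{ s.t. }\|Xw-y^\delta\|\le\delta,\qquad\qquad (P):\ \min_w\ \tfrac12\|Xw-y^\delta\|^2+\lambda R(w).$$
The third is the Bregman iteration of Osher et al. (2005), with averaging and early stopping.

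> **Algorithm 1.** Set $v_0=0$. For $i=1,\dots,t$:
>
> $\quad w_i\in\arg\min_w\ R(w)-\langle v_{i-1},Xw\rangle+\frac{\sqrt k}{2}\|Xw-y^\delta\|^2$
>
> $\quad v_i=v_{i-1}+\sqrt k\,(y^\delta-Xw_i)$
>
> Return $\hat w_t=(w_1+\dots+w_t)/t$.

## Main Results

### Assumptions

**Assumption 2.** The integer $k$ is at least 1, and $X$ satisfies $\mathrm{RIP}(2k,\chi)$ for some finite $\chi\ge1$.

### Discussion on the Assumptions

**Relation to $\delta_{2k}$.** If $\delta_{2k}<1$, then $X/\sqrt{1-\delta_{2k}}$ satisfies Assumption 2 with $\chi^2=(1+\delta_{2k})/(1-\delta_{2k})$. The $\ell_1$ threshold corresponds to $\chi=1+\sqrt2$. We allow any $\chi$.

**Necessity.** If no multiple of $X$ satisfies Assumption 2, then two vectors of $\Sigma_k$ have the same image, and no method recovers both.

**Comparison with IRKSN.** For injective $X_S$, where $S=\operatorname{supp}(w^*)$, IRKSN requires $\max_{\ell\notin S}|\langle X_S^\dagger x_\ell,w^*_S\rangle|<\min_{j\in S}|w^*_j|$. This can hold for particular vectors when Assumption 2 fails. Our guarantee covers all of $\Sigma_k$ at once, whatever the magnitudes of the entries.

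### Recovery and Early Stopping Bounds

**Theorem 3.** Under Assumption 2, there is a norm $N$, depending only on $X$, $k$ and $\chi$, such that $R=R_N$ is a norm with the properties below. Here $C$ is an absolute constant and
$$\Gamma=\exp\big(C\min\{k,\ \chi^2\log(2\chi)\}\,\log(2\chi)\big).$$

1. Let $w^*\in\mathbb R^d$. Every $\hat w$ with $\|X\hat w-y^\delta\|\le\delta$ and $R(\hat w)\le R(w^*)$, and in particular every solution of $(C)$, satisfies
$$\|\hat w-w^*\|+\frac{\|\hat w-w^*\|_1}{\sqrt k}\le\Gamma\Big(\delta+\frac{\sigma_k(w^*)}{\sqrt k}\Big).$$
2. Let $w^*\in\Sigma_k$, and let $\lambda>0$ satisfy $\lambda\ge14\chi\|X^\top\epsilon\|_\infty$. Every solution of $(P)$ satisfies $\|\hat w-w^*\|\le\Gamma\lambda\sqrt k$.
3. Let $w^*\in\Sigma_k$. For all $t\ge1$, Algorithm 1 satisfies $\|\hat w_t-w^*\|\le\Gamma(t\delta^2+t^{-1})$. For $0<\delta\le1$ and $t=\lceil1/\delta\rceil$, this is at most $3\Gamma\delta$.

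*Proof.* See Appendices B and C. ∎

**Discussion.** Item 1 has the form of the classical $\ell_1$ guarantee. For Gaussian noise of variance $\sigma^2$, item 2 gives the Lasso rate $\sigma\sqrt{k\log d}$ with high probability, up to a factor depending only on $\chi$.

The difficulty is that the entries of a sparse vector can lie at $k$ different scales. Treating one scale at a time gives a constant exponential in $k$. The key step, Lemma C.1, instead isolates a fraction of the support that depends only on $\chi$, whatever the magnitudes. A recursion of bounded depth then suffices.

### A Lower Bound for All Convex Regularizers

**Definition 4.** Let $R:\mathbb R^d\to\mathbb R$ be convex. A vector $\hat w$ is a *regularized solution* if it minimizes $\|Xw-y^\delta\|$ over $\{w:R(w)\le R(\hat w)\}$.

This covers the solutions of $(P)$ for every $\lambda\ge0$, least squares over any sublevel set of $R$, and the solutions of $(C)$ with smallest residual.

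**Theorem 5.** For every sufficiently large $k$, there is a design satisfying Assumption 2 with $\chi=15k$ that has the following property. For every convex $R:\mathbb R^d\to\mathbb R$, there are $w^*\in\Sigma_k$ and a unit vector $\xi$ such that, for all small enough $\delta>0$, every regularized solution for $y^\delta=Xw^*+\delta\xi$ satisfies
$$\|\hat w-w^*\|+\|X(\hat w-w^*)\|\ge1.1^k\,\delta .$$

*Proof.* See Appendix D. ∎

**Discussion.** On the same design, exhaustive search makes each of the two terms at most $2\delta$. For a regularized solution with residual at most $\delta$, the second term is at most $2\delta$, so the parameter error alone is exponentially large.

The regularizer may depend on $X$, and its weight may depend on $w^*$ and on the noise. The function $R$ itself stays fixed as $\delta\to0$. The dimension $d$ in our construction is doubly exponential in $k$, and the theorem does not address early-stopped iterates.

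When $\chi=15k$, Theorem 3 gives $\Gamma=\exp(O(k\log k))$. In that regime, the two exponents agree up to a logarithmic factor.

## Illustrating Example

This example shows why the regularizer must depend on the design. The matrices are of the type used by Davies and Gribonval (2009), and the argument is in the spirit of Traonmilin, Gribonval and Vaiter (2024).

**Example 1.** Let $d=3k$. For a set $S$ of size $k$, put
$$v=\mathbf 1_S-\tfrac12\mathbf 1_{\bar S},\qquad X^{(S)}=\sqrt6\,\big(I_d-vv^\top/\|v\|^2\big).$$
Any $2k$ coordinates carry at most $5/6$ of $\|v\|^2$. Hence $X^{(S)}$ satisfies $\mathrm{RIP}(2k,\sqrt6)$. After rescaling, this gives $\delta_{2k}\le5/7$, just above $1/\sqrt2$.

Fix any convex $R$, and choose $S$ to maximize $R(\mathbf 1_S)$. The vector $\frac12\mathbf 1_{\bar S}$ is the average of two indicators of sets of size $k$, so $R(\frac12\mathbf 1_{\bar S})\le R(\mathbf 1_S)$. It also has the same image as $\mathbf 1_S$. Thus $R$ fails to single out $\mathbf 1_S$ on the design $X^{(S)}$, even without noise.

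For the $\ell_1$ norm, the elastic net and all $s$-support norms, this failure occurs for every $S$. In contrast, the design-dependent norm $R(w)=\|w_S\|_1+2\|w_{\bar S}\|_1$ satisfies $R(w^*+tv)\ge R(w^*)+k|t|$ for all $w^*\in\Sigma_k$, so it recovers all of them.

## Conclusion

A $k$-support norm adapted to the design gives stable convex recovery for every $\delta_{2k}<1$, with constants independent of the sparsity and the dimensions. The price of convexity is a worst-case constant exponential in the sparse condition number. We leave open the exact exponent, which lies between $\chi$ and $\chi^2\log^2\chi$. We also leave open which designs admit such a norm that can be evaluated efficiently.

## References

Argyriou, A.; Foygel, R.; and Srebro, N. 2012. Sparse prediction with the $k$-support norm. *NeurIPS*.

Bellec, P. C. 2018. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

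Belloni, A.; Chernozhukov, V.; and Wang, L. 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98.

Bickel, P. J.; Ritov, Y.; and Tsybakov, A. B. 2009. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37.

Burger, M.; Resmerita, E.; and He, L. 2007. Error estimation for Bregman iterations and inverse scale space methods in image restoration. *Computing*, 81.

Cai, T. T.; and Zhang, A. 2014. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60.

Candès, E. J.; Romberg, J.; and Tao, T. 2006. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59.

Cohen, A.; Dahmen, W.; and DeVore, R. 2009. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22.

Davies, M. E.; and Gribonval, R. 2009. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory*, 55.

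de Vazelhes, W.; Mukhoty, B.; Yuan, X.-T.; and Gu, B. 2024. Iterative regularization with $k$-support norm: an important complement to sparse recovery. *AAAI*. arXiv:2401.05394.

Foucart, S.; and Lai, M.-J. 2009. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 26.

Grave, E.; Obozinski, G.; and Bach, F. 2011. Trace Lasso: a trace norm regularization for correlated designs. *NeurIPS*.

Kelner, J.; Koehler, F.; Meka, R.; and Rohatgi, D. 2021. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Molinari, C.; Massias, M.; Rosasco, L.; and Villa, S. 2021. Iterative regularization for convex regularizers. *AISTATS*.

Osher, S.; Burger, M.; Goldfarb, D.; Xu, J.; and Yin, W. 2005. An iterative regularization method for total variation-based image restoration. *Multiscale Model. Simul.*, 4.

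Paterson, M. S.; and Hewitt, C. E. 1970. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*.

Traonmilin, Y.; Gribonval, R.; and Vaiter, S. 2024. A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 13.

Zhang, Y.; Wainwright, M. J.; and Jordan, M. I. 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 11.

## Appendix A. Notations and definitions

The integer $k$ is fixed throughout. We write $[v]_i$ for the $i$-th entry of $v$, and $R'(w;u)$ for the one-sided directional derivative of a convex function $R$.

**Definition A.1.** Let $j\ge0$ be real. An *exchange system of size $L$* for $(X,j)$ is a nonempty set $\mathcal F$ of pairs $(\theta,J)$, where $\theta\in\mathbb R^n$ and $J$ is a set of column indices, with two properties.

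1. Every pair satisfies $\|\theta\|\le L\sqrt k$, $\ \|X^\top\theta\|_\infty\le L$ and $|J|\le\frac32j+\frac k4$.
2. For every $(\theta,J)\in\mathcal F$ and $w\in\Sigma_j$, there is $(\theta',J')\in\mathcal F$ with $\langle\theta'-\theta,Xw\rangle\ge\|w_{\bar J}\|_1$.

Adding the pairs $(-\theta,J)$ preserves both properties, so we always take exchange systems to be symmetric. For $j<1$, the set $\{(0,\emptyset)\}$ is an exchange system.

## Appendix B. Proof of Theorem 3

We derive the theorem from the following proposition, which is proved in Appendix C.

**Proposition B.1.** Under Assumption 2, $(X,k)$ has an exchange system of size
$$L_0\le\exp\big(C_0\min\{k,\chi^2\log(2\chi)\}\log(2\chi)\big),$$
where $C_0$ is an absolute constant.

**The norm.** Let $\mathcal F$ be this system. Put $\phi(\mu)=\sup_{(\theta,J)\in\mathcal F}\langle\theta,\mu\rangle$, which is a seminorm. By property 2,
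$$\phi(Xv)\ge\langle\theta,Xv\rangle+\|v_{\bar J}\|_1\qquad\text{for all }(\theta,J)\in\mathcal F,\ v\in\Sigma_k. \tag{1}$$
Both (1) and property 1 extend to the closure of $\mathcal F$. So we may assume that the supremum is attained.

Define $N=\phi+\|\cdot\|$, $R=R_N$ and $L=L_0+\chi$. We have $N(Xv)\ge\|v\|$ on $\Sigma_k$, and $N(x_i)\le L$ for each column. Hence $R$ is a norm, and $\|w\|\le R(w)\le L\|w\|_1$.

**A certificate at every sparse vector.** Let $w^0\in\Sigma_k$, and let $(\theta,J)$ attain $\phi(Xw^0)$. Then (1) forces $w^0_{\bar J}=0$. Put $\theta^*=\theta+Xw^0/\|Xw^0\|$, or $\theta^*=\theta$ if $w^0=0$.

For $v\in\Sigma_k$ we have $N(Xv)\ge\langle\theta^*,Xv\rangle+\|v_{\bar J}\|_1$, with equality at $w^0$. Summing over any decomposition of $w$ gives
$$R(w)\ge\langle\theta^*,Xw\rangle+\|w_{\bar J}\|_1\quad\text{for all }w\in\mathbb R^d,\qquad R(w^0)=\langle\theta^*,Xw^0\rangle. \tag{2}$$
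Moreover, $\|\theta^*\|\le L\sqrt k$, $\|X^\top\theta^*\|_\infty\le L$ and $|J|\le7k/4$.

By Lemma E.2, it now suffices to bound $\|Xu\|$ and $\|u_{\bar J}\|_1$, where $u$ is the estimation error. All three bounds below give the claim with a constant $O(\chi L^2)$, which has the stated form.

**Item 1.** Let $w^0$ keep the $k$ largest entries of $w^*$ in magnitude. Write $\sigma=\sigma_k(w^*)$ and $u=\hat w-w^*$. Then $\|Xu\|\le2\delta$, and (2) gives
$$R(w^0)+L\sigma\ \ge\ R(\hat w)\ \ge\ R(w^0)-L\sigma-L\sqrt k\|Xu\|+\|u_{\bar J}\|_1-\sigma .$$
Thus $\|u_{\bar J}\|_1\le3L\sigma+2L\sqrt k\,\delta$.

**Item 2.** Take $w^0=w^*$. The optimality condition of $(P)$ and (2) give
$$\|Xu\|^2\le\langle\epsilon,Xu\rangle-\lambda\big(R(\hat w)-R(w^*)\big)\le\frac{\lambda}{14\chi}\|u\|_1+\lambda L\sqrt k\|Xu\|-\lambda\|u_{\bar J}\|_1 .$$
Bounding $\|u\|_1$ by Lemma E.2, we get
$$\|Xu\|^2+\tfrac\lambda2\|u_{\bar J}\|_1\le2\lambda L\sqrt k\|Xu\|.$$
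Hence $\|Xu\|\le2\lambda L\sqrt k$ and $\|u_{\bar J}\|_1\le2\lambda L^2k$.

**Item 3.** This is an estimate in the style of Burger, Resmerita and He (2007). Take $w^0=w^*$, and put $u_i=w_i-w^*$ and $g_i=v_i-\theta^*$.

Since $X^\top v_i\in\partial R(w_i)$, (2) gives $\langle g_i,Xu_i\rangle\ge\|(u_i)_{\bar J}\|_1$. Taking the inner product of $g_i=g_{i-1}+\sqrt k(\epsilon-Xu_i)$ with $g_i$ yields
$$\sqrt k\,\|(u_i)_{\bar J}\|_1\le\|g_i\|\big(\|g_{i-1}\|+\sqrt k\,\delta-\|g_i\|\big).$$
The bracket is therefore nonnegative, so $\|g_i\|\le\sqrt k(L+t\delta)$ for $i\le t$. Let $u=\hat w_t-w^*$. Summing the displayed inequality over $i$, and separately summing the recursion, gives
$$\|u_{\bar J}\|_1\le\frac{\sqrt k\,(L+t\delta)^2}{t},\qquad\|Xu\|\le\frac{2(L+t\delta)}t .$$
By Lemma E.2, $\|u\|\le12\chi L^2(t\delta^2+t^{-1})$. ∎

## Appendix C. Construction of the exchange system

### C.1 Isolating part of the support

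**Lemma C.1.** There is an absolute constant $c_0\in(0,1/6]$ with the following property. Let $X$ satisfy $\mathrm{RIP}(2j+q,\chi)$, where $j\ge1$, $q>0$ and $2j+q\le3k$. Put
$$s=\frac{q}{2\chi^2},\qquad\alpha=\frac{c_0}{\chi^2}\Big(\frac sk\Big)^{5/2}.$$
There are a nonempty compact set $K\subset\{\theta:\|\theta\|\le2\sqrt k,\ \|X^\top\theta\|_\infty\le2\}$ and index sets $(T_\theta)_{\theta\in K}$ such that the following holds for every $\theta\in K$. With
$$\mathcal B_\theta=\Big\{w\in\Sigma_j:\ \max_{\theta'\in K}\langle\theta'-\theta,Xw\rangle<\alpha\|w_{\bar T_\theta}\|_1\Big\},$$
either

* **(a)** $\mathcal B_\theta=\emptyset$ and $|T_\theta|\le k/4$; or
* **(b)** $c_0s\le|T_\theta|\le\frac32j$, and every $w\in\mathcal B_\theta$ has at least $\frac23|T_\theta|$ nonzero entries in $T_\theta$.

*Proof.* Note that $s\le3k/2$, so $\alpha\le1/2$. Let $\Lambda=2000$, and let $h(t)=\operatorname{sgn}(t)(|t|-1)_+$ act entrywise. Define
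$$G(\theta)=\tfrac12\|\theta\|^2+\tfrac\Lambda2\|h(X^\top\theta)\|^2,\qquad K=\{\theta:\ G(\theta)\le s/2,\ \|X^\top\theta\|_\infty\le2\}.$$
Without the term in $\Lambda$, this would be the dual feasible set of the square-root Lasso (Belloni, Chernozhukov and Wang 2011).

For $\theta\in K$, the usual sparse eigenvalue count (Bickel, Ritov and Tsybakov 2009) gives
$$\#\{i:|\langle x_i,\theta\rangle|>1\}\le q/2. \tag{3}$$
Indeed, a set $I$ of $\lfloor q/2\rfloor+1\le2j+q$ such indices would satisfy $|I|<\|X_I^\top\theta\|^2\le\chi^2s=q/2$, a contradiction.

*Step 1: optimality conditions.* For $w\in\Sigma_j$, choose a maximizer $\theta_w$ of $\langle\cdot,Xw\rangle$ over $K$. Put $\zeta_w=X^\top\theta_w$ and $h_w=h(\zeta_w)$. Since $0$ is strictly feasible, there are multipliers $\tau_w\ge0$ and $p_w\in\mathbb R^d$ with
$$Xw=\tau_w\nabla G(\theta_w)+Xp_w=\tau_w\theta_w+X(\tau_w\Lambda h_w+p_w). \tag{4}$$
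An entry $[p_w]_i$ is nonzero only if $|[\zeta_w]_i|=2$, and then it has the sign of $[\zeta_w]_i$. Also, $G(\theta_w)=s/2$ if $\tau_w>0$.

By (3), the supports of $w$, $h_w$ and $p_w$ have at most $j+q/2\le2k$ elements in total. If $\tau_w=0$, then (4) and the lower isometry bound give $w=p_w$. If $\tau_w>0$, define
$$a_w=\frac{w-p_w}{\tau_w},\qquad z_w=a_w-\Lambda h_w .$$
Then $Xz_w=\theta_w$, so $\|z_w\|\le\|\theta_w\|\le\sqrt s$. By Cauchy–Schwarz,
$$\|a_w\|\le\|\theta_w\|+\Lambda\|h_w\|\le\sqrt{(1+\Lambda)s}. \tag{5}$$
Since $t\,h(t)\ge h(t)^2$, we also have
$$2\|a_w\|_1\ge\langle\zeta_w,a_w\rangle=\|\theta_w\|^2+\Lambda\langle\zeta_w,h_w\rangle\ge s. \tag{6}$$

*Step 2: critical vectors.* Fix $\theta\in K$. Put $\zeta=X^\top\theta$ and $E=\{i:|[\zeta]_i|\ge3/2\}$. Then $|E|\le4s/\Lambda\le k/4$, and $|E|\le q/2$ by (3).

The function $G$ is 1-strongly convex. So (4) gives, for every $w\in\Sigma_j$,
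$$\langle\theta_w-\theta,Xw\rangle\ge\frac{\tau_w}2\|\theta_w-\theta\|^2+\sum_i|[p_w]_i|\big(2-|[\zeta]_i|\big)\ge\frac{\tau_w}2\|\theta_w-\theta\|^2+\frac12\|(p_w)_{\bar E}\|_1. \tag{7}$$
Call $w\in\Sigma_j$ *critical* if $\langle\theta_w-\theta,Xw\rangle<\alpha\|w_{\bar E}\|_1$. If no vector is critical, take $T_\theta=E$, and (a) holds.

Now let $w$ be critical. Then $\tau_w>0$, since otherwise $w=p_w$, and (7) contradicts $\alpha\le1/2$. Combining (7) with $\|w_{\bar E}\|_1\le\tau_w\|a_w\|_1+\|(p_w)_{\bar E}\|_1$ and (5), we get
$$\|\theta_w-\theta\|^2\le2\alpha\|a_w\|_1\le\rho^2,\qquad\text{where }\rho^2=2\alpha\sqrt{2k(1+\Lambda)s}. \tag{8}$$

Let $w$ and $w'$ both be critical. The vector $z_w-z_{w'}$ lies in $\Sigma_{2j+q}$ and has image $\theta_w-\theta_{w'}$, so its norm is at most $2\rho$. The vectors $h_w$ and $h_{w'}$ are supported on a common set $I$ with $|I|\le q$. Hence $\|h_w-h_{w'}\|\le\|X_I^\top(\theta_w-\theta_{w'})\|\le2\chi\rho$. Therefore
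$$\|a_w-a_{w'}\|\le2\rho(1+\Lambda\chi). \tag{9}$$

*Step 3: the set $T_\theta$.* Fix one critical vector $w^\circ$. Put
$$b=\frac{s}{8k},\qquad F=\{i:|[a_{w^\circ}]_i|\ge b\},\qquad T_\theta=E\cup F.$$
Every vector of $\mathcal B_\theta$ is critical, because $E\subseteq T_\theta$.

The entries of $a_{w^\circ}$ outside $F$ have $\ell_1$ norm at most $2kb=s/4$. By (5) and (6), $s/4\le\sqrt{|F|(1+\Lambda)s}$. Hence
$$|T_\theta|\ge\frac{s}{16(1+\Lambda)}. \tag{10}$$

*Step 4: a critical vector has few zeros in $T_\theta$.* Let $w$ be critical. Each $i\in T_\theta$ with $[w]_i=0$ falls into at least one of three cases.

* $|[\zeta_w]_i|\ge5/4$. Here $[z_w]_i=-[p_w]_i/\tau_w-\Lambda[h_w]_i$, and the two terms do not have opposite signs. So $|[z_w]_i|\ge\Lambda/4$. There are at most $16s/\Lambda^2$ such indices.
* $|[\zeta_w]_i|<5/4$ and $i\in E$. Here $|[\zeta_w-\zeta]_i|>1/4$. Since $\|X_E^\top(\theta_w-\theta)\|\le\chi\rho$ by (8), there are at most $16\chi^2\rho^2$ such indices.
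* $|[\zeta_w]_i|<5/4$ and $i\in F$. Here $[p_w]_i=0$, so $[a_w]_i=0$. By (9), there are at most $4\rho^2(1+\Lambda\chi)^2/b^2$ such indices.

By (10) and $\Lambda=2000$, the first count is at most $|T_\theta|/6$. The other two add up to at most
$$C_1\chi^2\alpha\,k^{5/2}s^{-3/2}=C_1c_0s,$$
for an absolute constant $C_1$. Choose $c_0$ so small that $\max\{1,C_1\}\,c_0\le1/(96(1+\Lambda))$.

Then $w$ has at most $|T_\theta|/3$ zeros in $T_\theta$, and $|T_\theta|\ge c_0s$. Taking $w=w^\circ$ shows that $\frac23|T_\theta|\le j$. So (b) holds. ∎

### C.2 Proof of Proposition B.1

Put $\kappa=3\chi$ and $q_0=k/(8\chi^2)$. Call a triple $(Y,j,q)$ *admissible* if $j\ge0$, $q\ge q_0$, $2j+q\le3k$, and $Y$ satisfies $\mathrm{RIP}(2j+q,\kappa)$. By Lemma E.1, the triple $(2X,k,q_0)$ is admissible.

Lemma C.1 applies to every admissible triple with $j\ge1$, with $\kappa$ in place of $\chi$. Since $s/k\ge1/(144\chi^4)$, its parameter $\alpha$ is at least $\alpha_0=c_1\chi^{-12}$, for an absolute constant $c_1>0$.

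**Children of a triple.** Let $(Y,j,q)$ be admissible with $j\ge1$, and let $T=T_\theta$ be a set of type (b). Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $Y_T$. The corresponding *child* is
$$\big(\Pi Y_{\bar T},\ \ j-\tfrac23|T|,\ \ q+\tfrac13|T|\big).$$
Triples with $j<1$ have no children.

A child is admissible. The isometry order it needs is $2j+q-|T|$. If $u$ has that sparsity and is supported outside $T$, then $\Pi Yu=Y(u+v)$ for some $v$ supported on $T$. Hence
$$\|u\|\le\|u+v\|\le\|\Pi Yu\|\le\kappa\|u\|.$$

Passing to a child multiplies $q$ by at least $1+c_0/(6\kappa^2)$, and $q$ never exceeds $3k$. It also decreases $j$ by at least $2/3$, because $T$ is nonempty. So every chain of descendants of $(2X,k,q_0)$ has length at most
$$D=O\big(\min\{k,\ \chi^2\log(2\chi)\}\big).$$

**Induction step.** Suppose that, for each child $(Y',j',q')$ of $(Y,j,q)$, the pair $(Y',j')$ has an exchange system of size $L\ge1$. We construct one of size $5L/\alpha_0$ for $(Y,j)$. The case $j<1$ is trivial, so let $j\ge1$.

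For $\theta\in K$ of type (a), put $\mathcal F_\theta=\{(0,\emptyset)\}$. For $\theta$ of type (b), let $\mathcal F_\theta$ be the system of the child, with each vector $\xi$ replaced by $\Pi\xi$. This is still an exchange system for the child. In both cases, $Y^\top\xi$ vanishes on $T_\theta$, and its other entries are bounded by $L$ in absolute value. Define
$$M=\frac{L+1}{\alpha_0},\qquad\mathcal F=\big\{(M\theta+\xi,\ T_\theta\cup J):\ \theta\in K,\ (\xi,J)\in\mathcal F_\theta\big\}.$$

Property 1 holds with size $2M+L\le5L/\alpha_0$. Indeed, the index set has at most $k/4$ elements in case (a), and in case (b) it has at most
$$|T_\theta|+\tfrac32\big(j-\tfrac23|T_\theta|\big)+\tfrac k4=\tfrac32j+\tfrac k4 .$$

To check property 2, take a pair $(M\theta+\xi,T_\theta\cup J)$ and a vector $w\in\Sigma_j$.

*Case $w\in\mathcal B_\theta$.* Then $\theta$ is of type (b), and $w_{\bar T_\theta}$ has at most $j-\frac23|T_\theta|$ nonzero entries. The system of the child provides $(\xi',J')\in\mathcal F_\theta$ with
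$$\langle\xi'-\xi,Yw\rangle\ge\|w_{\overline{T_\theta\cup J}}\|_1 .$$
The vector $M\theta+\xi'$ is as required.

*Case $w\notin\mathcal B_\theta$.* There is $\theta'\in K$ with $\langle\theta'-\theta,Yw\rangle\ge\alpha_0\|w_{\bar T_\theta}\|_1$. By symmetry, some $(\xi',J')\in\mathcal F_{\theta'}$ has $\langle\xi',Yw\rangle\ge0$. Since $\langle\xi,Yw\rangle\le L\|w_{\bar T_\theta}\|_1$, we obtain
$$\big\langle(M\theta'+\xi')-(M\theta+\xi),Yw\big\rangle\ge(M\alpha_0-L)\|w_{\bar T_\theta}\|_1\ge\|w_{\overline{T_\theta\cup J}}\|_1 .$$

Symmetrizing $\mathcal F$ completes the step.

By induction on the length of the longest chain of descendants, $(2X,k)$ has an exchange system of size $(5/\alpha_0)^{D+1}$. Doubling its vectors gives a system for $(X,k)$ of at most twice that size. This is the claimed bound. ∎

## Appendix D. Proof of Theorem 5

### D.1 The design

Take a complete binary tree of height $k-3$, and let $B=4k$. Each leaf $\nu$ has an index set $\Omega_\nu=[B]$. A node $\nu$ with children $\nu',\nu''$ has $\Omega_\nu=\Omega_{\nu'}\times\Omega_{\nu''}\times[B]$. The coordinates of $\mathbb R^d$ are indexed by the disjoint union of the sets $\Omega_\nu$.

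A *group* is a set of $B$ indices of one node that differ only in their last component. Let $P$ be the orthogonal projection that subtracts the mean within each group. Define a nilpotent matrix $U$ by
$$Ue_\omega=\tfrac23(e_{\omega'}+e_{\omega''})\quad\text{for }\omega=(\omega',\omega'',b),\qquad Ue_\omega=0\quad\text{at leaves}.$$
Set $X_0=\frac13P(I-U)^{-1}$.

**Columns.** At an internal node,
$$X_0e_\omega=\tfrac13Pe_\omega+\tfrac23X_0e_{\omega'}+\tfrac23X_0e_{\omega''},$$
and the three terms have disjoint supports. At a leaf, only the first term is present. Since $\frac19+\frac49+\frac49=1$, induction shows that all columns have norm at most 1. Hence $\|X_0u\|\le\|u\|_1$ for all $u$.

**Lower isometry bound.** Let $u\in\Sigma_{2k}$ and $c=(I-U)^{-1}u$. Each vector $(I-U)^{-1}e_\omega$ has at most one nonzero entry per node. So $c$ has at most $2k$ nonzero entries per node. Cauchy–Schwarz then gives
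$$\|Pc\|^2\ge\Big(1-\frac{2k}B\Big)\|c\|^2=\frac12\|c\|^2,\qquad\|Uc\|^2\le2\cdot\frac49\cdot2k\,\|c\|^2 .$$
Thus $\|u\|=\|c-Uc\|\le\frac73\sqrt k\|c\|$, and $\|X_0u\|\ge\|u\|/(7\sqrt{2k})$.

**Kernel.** For a group $g$, let $\bar e_g=\frac1B\sum_{\omega\in g}e_\omega$. Since $P\bar e_g=0$, the vector $(I-U)\bar e_g$ lies in $\ker X_0$. At a leaf it equals $\bar e_g$, which has norm $B^{-1/2}$. At an internal node it equals $\bar e_g-\frac23(e_{\omega'}+e_{\omega''})$.

**The final matrix.** Put
$$\eta=(9/10)^k,\qquad X_1=\begin{pmatrix}X_0\\ \eta I_d\end{pmatrix},\qquad X=7\sqrt{2k}\,X_1 .$$
For $k\ge4$ we have $7\sqrt{2k(2k+1)}\le15k$. So $X$ satisfies $\mathrm{RIP}(2k,15k)$.

We prove the conclusion of the theorem for $X_1$, with the constant $A=1/(2\eta)$ in place of $1.1^k$. Rescaling then gives it for $X$ with the constant $A/(7\sqrt{2k})$, which exceeds $1.1^k$ for large $k$.

### D.2 No convex regularizer has stability constant $A$

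Suppose the conclusion fails for some convex $R$. Then, for every $w^*\in\Sigma_k$ and every unit vector $\xi$, there are arbitrarily small $\delta$ and regularized solutions $\hat w=w^*+\Delta$ with
$$\|\Delta\|+\|X_1\Delta\|\le A\delta. \tag{11}$$

The function $R$ cannot be constant. Otherwise, take $\xi=(0,v)$ for a unit vector $v\in\ker X_0$. The only regularized solution is then $w^*+\delta v/\eta$, which violates (11).

*Step 1: descent directions stay away from the kernel.* Put $L=\eta^{-2}$. We claim that
$$w^*\in\Sigma_k\ \text{ and }\ R(w^*+u)<R(w^*)\quad\Longrightarrow\quad\|u\|\le L\|X_0u\|. \tag{12}$$
Take $\xi=(0,u/\|u\|)$ and solutions as in (11). For small $\delta$, continuity gives $R(w^*+u)\le R(\hat w)$. The optimality condition in Definition 4 then gives $\langle\delta\xi-X_1\Delta,\,X_1(u-\Delta)\rangle\le0$. Hence
$$\delta\eta\|u\|\le\langle X_1\Delta,X_1u\rangle+\delta\langle\xi,X_1\Delta\rangle\le A\delta\big(\|X_0u\|+\eta^2\|u\|\big)+A\delta^2 .$$
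Dividing by $\delta$ and letting $\delta\to0$ proves (12).

*Step 2: a region where $R$ grows linearly along the kernel.* Some $w_0\in\Sigma_1$ has a nonzero subgradient. Otherwise, every point on the coordinate axes would minimize $R$, and $R$ would be constant.

Let $M=\max_{z\in\partial R(w_0)}\|z\|_\infty>0$. Choose a maximizer $z$ and a signed basis vector $e$ with $\langle z,e\rangle=M$. By upper semicontinuity of $\partial R$, there is $r>0$ such that $R$ is $2M$-Lipschitz for $\|\cdot\|_1$ on the set $\{\|w-w_0\|_1\le2r\}$. Put $w_1=w_0+re\in\Sigma_2$.

We claim that
$$R(w+v)\ge R(w)+\frac{M\|v\|}{3(L+1)}\qquad\text{if }w\in\Sigma_k,\ \ \|w-w_1\|_1\le\frac r2,\ \ v\in\ker X_0. \tag{13}$$
For such $w$, the subgradient inequality gives $R(w)\ge R(w_0)+Mr/2$. So the vector $f=\frac{2}{3r}(w_0-w)$ satisfies $\|f\|_1\le1$ and $R'(w;f)\le-M/3$.

Let $v\ne0$ and $0<\beta<\|v\|/(L+1)$. The vector $u=v+\beta f$ satisfies $\|u\|>L\beta\ge L\|X_0u\|$. By (12), $R'(w;u)\ge0$. Sublinearity of $R'(w;\cdot)$ then gives $R'(w;v)\ge\beta M/3$. Letting $\beta$ increase to $\|v\|/(L+1)$ and using convexity proves (13).

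*Step 3: the growth compounds along the tree.* The induction below follows the classical pebbling of a binary tree with a number of pebbles linear in its height (Paterson and Hewitt 1970).

Let $\gamma=M/(3(L+1)\sqrt B)$. We claim that, for every node $\nu$ of height $i$, every $w\in\Sigma_{k-i-1}$ and every $t>0$ with $\|w-w_1\|_1+2t\le r/2$,
$$\frac1{|\Omega_\nu|}\sum_{\omega\in\Omega_\nu}R(w+te_\omega)\ \ge\ R(w)+\Big(\frac43\Big)^i\gamma t. \tag{14}$$

At a leaf, Jensen's inequality bounds the left side below by $R(w+t\bar e_g)$, and (13) gives the claim.

Now let $i\ge1$. Fix $(\omega',\omega'')$, and let $g$ be the corresponding group. The point $\tilde w=w+\frac23t(e_{\omega'}+e_{\omega''})$ lies in $\Sigma_k$, at $\ell_1$ distance at most $r/2$ from $w_1$. It differs from $w+t\bar e_g$ by a kernel vector. By Jensen's inequality and (13),
$$\frac1B\sum_{\omega\in g}R(w+te_\omega)\ge R(w+t\bar e_g)\ge R(\tilde w).$$

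Average this over $\omega''$, using (14) for $\nu''$ at the point $w+\frac23te_{\omega'}\in\Sigma_{k-i}$ with step $\frac23t$. The distance condition holds because $\frac23t+2\cdot\frac23t=2t$. Then average over $\omega'$, using (14) for $\nu'$ at the point $w$ with step $\frac23t$. Each of the two averages contributes $(4/3)^{i-1}\gamma\cdot\frac23t$. This proves (14).

*Step 4: contradiction.* Apply (14) at the root, with $w=w_1$ and $t=r/4$. By the Lipschitz bound, the left side is at most $R(w_1)+2Mt$. Therefore
$$(4/3)^{k-3}\le12\sqrt k\,(L+1)=12\sqrt k\,\big((100/81)^k+1\big).$$
This is false for large $k$, because $4/3>100/81$. ∎

## Appendix E. Useful Results

**Lemma E.1.** Under Assumption 2, $2X$ satisfies $\mathrm{RIP}\big(2k+\frac{k}{8\chi^2},\,3\chi\big)$.

*Proof.* The claim is clear on $\Sigma_{2k}$. Let $u$ have $m$ nonzero entries, with $2k<m\le2k+k/(8\chi^2)$. Write $u=u'+u''$, where $u'$ keeps the $2k$ largest entries in magnitude. Both parts lie in $\Sigma_{2k}$, and
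$$\|u''\|^2\le\frac{m-2k}{m}\|u\|^2\le\frac{\|u\|^2}{16\chi^2}.$$
Hence $\|Xu\|\ge\|u\|-(1+\chi)\|u''\|\ge\frac12\|u\|$, and $\|Xu\|\le(\chi+\frac14)\|u\|$. ∎

**Lemma E.2.** Under Assumption 2, if $|J|\le7k/4$, then every $u\in\mathbb R^d$ satisfies
$$\|u\|\le\|Xu\|+\frac{4\chi}{\sqrt k}\|u_{\bar J}\|_1,\qquad\|u\|_1\le\sqrt{2k}\,\|Xu\|+7\chi\|u_{\bar J}\|_1 .$$

*Proof.* We use the block decomposition of Candès, Romberg and Tao (2006). Let $m=2k-|J|\ge k/4$. Split $\bar J$ into blocks $J_1,J_2,\dots$ of size $m$ (the last may be smaller), in order of decreasing magnitude of the entries of $u$. Then
$$\sum_{i\ge2}\|u_{J_i}\|\le\frac{\|u_{\bar J}\|_1}{\sqrt m},\qquad\|u_{J\cup J_1}\|\le\|Xu\|+\chi\sum_{i\ge2}\|u_{J_i}\| .$$
This gives the first bound. The second follows from $\|u\|_1\le\sqrt{2k}\|u\|+\|u_{\bar J}\|_1$. ∎
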